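\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On doubly stochastic forms of power positive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A power positive matrix, divided by its dominant eigenvalue, is similar to a matrix with unit row and column sums. We determine how long this normalization may have to delay the first nonnegative power. In order $n\le3$ the exponent need at most double. For each fixed $n\ge4$, if $N-n\ge0$ zero rows and columns are appended before the similarity, the worst exponent among positive stochastic matrices with spectral gap $g$ is $1+g^{-1}N^{-1/(n-3)}$, up to factors depending only on $n$. In particular, for every $K$ there is a positive stochastic $4\times4$ matrix none of whose first $K$ powers is similar to a doubly stochastic matrix.
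\end{abstract}
\maketitle

\section{Introduction}
A complex $n\times n$ matrix $A$ is \emph{power positive} when one of its powers has only positive entries \cite{Br,TCD}. Its \emph{nonnegative exponent} $\nu(A)$ is the first $k\ge1$ with $A^k\ge O$. Tudisco, Cardinali and Di Fiore gave two normalizations of such a matrix. After division by its dominant eigenvalue, $A$ is similar to a matrix with unit row sums, and to one with unit column sums, both having nonnegative exponent $\nu(A)$ \cite[Thm.~3.1(v)]{TCD}. It is also similar to a matrix whose row and column sums are all one \cite[Thm.~3.8(iii)]{TCD}, but this second statement says nothing about the exponent.

Related questions have been studied for a single stochastic matrix. The spectra of doubly stochastic matrices were investigated by Perfect and Mirsky \cite{PM}, and Johnson \cite{J} showed that a positive stochastic matrix of order three need not be similar to a doubly stochastic one; see also \cite[Sec.~3]{Chu}. This obstruction vanishes when the matrix is squared. Chuysurichay \cite[Thm.~4.2]{Chu} proved that every positive stochastic matrix becomes similar to a doubly stochastic one once enough zero rows and columns are appended, and remarked that no bound on their number was known \cite[Rem.~4.5]{Chu}.

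Can the doubly stochastic normalization always be obtained with an exponent bounded in terms of $n$ and $\nu(A)$? If not, how much is gained by enlarging the matrix? The first question has a positive answer exactly when $n\le3$ (Corollary \ref{small}). For $n\ge4$, Theorem \ref{lower} gives positive stochastic matrices of order $n$, with any spectral gap $g\in(0,1)$, whose normalizations of order $N$ all have exponent at least $c\,g^{-1}N^{-1/(n-3)}$. Theorem \ref{upper} shows that exponent $c'(\nu(A)+g^{-1}N^{-1/(n-3)})$ suffices for every power positive matrix. The constants depend only on $n$; they come from compactness arguments and we do not estimate them. Section \ref{cons} contains two applications to inverse eigenvalue problems.

\subsection{Notations and preliminaries}
Inequalities between matrices are entrywise. We write $e$ for the all-ones vector, $e_i$ for the canonical vectors, and $P_{ST}$ for the submatrix of $P$ with rows in $S$ and columns in $T$.

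A matrix $P$ is \emph{stochastic} if $P\ge O$ and $Pe=e$. A \emph{stationary vector} of $P$ is a probability vector $y$ with $y^\T P=y^\T$. We call $P$ \emph{$N$-rational} if it has a stationary vector such that all $Ny_i$ are positive integers. As in \cite{TCD}, a complex matrix $B$ with $Be=B^\T e=e$ is \emph{weakly doubly stochastic}; it is \emph{doubly stochastic} if also $B\ge O$.

A \emph{generator} is a real matrix $R$ with nonnegative off-diagonal entries and $Re=0$. Its stationary vectors satisfy $y^\T R=0$, and the multiplicity of its eigenvalue $0$ is the number of its closed communicating classes.

The weight of a walk or of a set of arcs, relative to $P$, is the product of the corresponding entries of $P$. Given a set $T$ of indices, a \emph{$T$-forest} consists of one arc leaving each index of $T$, with no loops or cycles. Besides the Perron--Frobenius theorem we use three classical facts.

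\begin{theorem}\label{classical}\hfill
\begin{enumerate}
\item[1.] \cite{DD,KS} Let $R$ be real of order $r$, with nonnegative off-diagonal entries and $Re\le0$. If $\mu$ is a nonreal eigenvalue of $R$, then $r\ge3$ and $|\mathrm{Im}\,\mu|\tan(\pi/r)\le-\mathrm{Re}\,\mu$.
\item[2.] \cite[Ch.~4]{Kem} Let $P$ be primitive and stochastic, with stationary vector $y$, eigenvalues $1,\mu_2,\dots,\mu_n$ and mean first passage times $h_{ij}$. Then $\sum_{j\ne i}y_jh_{ij}=\sum_{k=2}^n(1-\mu_k)^{-1}$ for every $i$.
\item[3.] \cite{Cha} If $P$ is stochastic, then $\det(I-P_{TT})$ is the sum of the weights of all $T$-forests.
\end{enumerate}
\end{theorem}

\section{Doubly stochastic exponents}
A power positive matrix $A$ of order $n\ge2$ has a simple, strictly dominant eigenvalue $\lambda_1$. If $\lambda_2$ is next in modulus, the \emph{gap} of $A$ is $g(A)=1-|\lambda_2/\lambda_1|$.

\begin{definition}
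For $N\ge n$, let $\nu_N(A)$ be the minimum of $\nu(B)$ over all weakly doubly stochastic matrices $B$ of order $N$ similar to $\lambda_1^{-1}A\oplus O$.
\end{definition}

Such matrices $B$ exist, since a change of basis turns the right and left eigenvectors of a simple eigenvalue into multiples of $e$. Their powers tend to $ee^\T/N$, so $\nu_N(A)$ is finite.

The next lemma collects some elementary similarities. Parts (ii) and (iii) are known; compare \cite{J} and \cite[Lemma 3.2, Thm.~4.2]{Chu}.

\begin{lemma}\label{basic}\hfill
\begin{enumerate}
\item[(i)] $\nu_N(A)$ is the least $k\ge1$ such that $(\lambda_1^{-1}A)^k\oplus O$ is similar to a doubly stochastic matrix of order $N$.
\item[(ii)] Let $P$ be real of order $n$, with $Pe=e$ and with $1$ a simple eigenvalue. Then $P+ew^\T$ is similar to $P$ whenever $w^\T e=0$. In particular, if $\beta(P):=\sum_j\min_iP_{ij}>0$, then $P$ is similar to a stochastic matrix with all entries at least $\beta(P)/n$.
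\item[(iii)] If $P$ is stochastic and $N$-rational, then $P\oplus O$ is similar to a doubly stochastic matrix of order $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $B$ is similar to $\lambda_1^{-1}A\oplus O$ and $B^k$ is doubly stochastic. The eigenvalue $1$ of $B^k$ is simple, so the right and left eigenvectors of $B$ for $1$ are multiples of $e$. Thus $B$ is weakly doubly stochastic. The converse is clear.

(ii) As $1$ is simple, there is $d$ with $d^\T e=0$ and $d^\T(I-P)=w^\T$. Then $(I-ed^\T)P(I+ed^\T)=P+ew^\T$. For the last claim take $w_j=\beta(P)/n-\min_iP_{ij}$.

(iii) Let $U$ be an $N\times n$ matrix having $Ny_i$ rows equal to $e_i^\T$, and let $V=\diag(Ny)^{-1}U^\T$. Then $UPV$ is doubly stochastic, and it is similar to $P\oplus O$ because $VU=I$.
\end{proof}

Our extremal matrices come from the following family.

\begin{example}\label{family}
Let $n\ge4$, $m=n-1$ and $\omega=\exp(2\pi\mathbf i/m)$, and let $Z$ be the cyclic shift of order $m$. Given $0<a<1-\cos(2\pi/m)$, put
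\[
E(t)=\exp(t(Z-I)),\qquad \Lambda(t)=E(t)\oplus\exp(-at)\qquad(t>0).
\]
Then $\Lambda(t)^k=\Lambda(kt)$. Since $\exp(-at)$ is not an eigenvalue of $E(t)$, the matrix $\Lambda(t)$ is similar to
\[
\begin{pmatrix}E(t)&0\\ (1-\exp(-at))e_1^\T&\exp(-at)\end{pmatrix},
\]
which is stochastic with a positive first column. By Lemma \ref{basic}(ii), $\Lambda(t)$ is similar to a positive stochastic matrix $A(t)$. Its gap is $1-\exp(-at)$.
\end{example}

Each eigenvalue of each power of $A(t)$ is an eigenvalue of some doubly stochastic matrix of order $n$. Results locating individual eigenvalues, such as those in \cite{PM,VG}, therefore give no obstruction for this family.

\section{Main results}
Throughout this section $n\ge4$ is fixed, and $m,\omega$ are as in Example \ref{family}. The lower bound rests on three lemmas. The first forces a very small stationary probability in every stochastic matrix with the spectrum of $\Lambda(t)$, when $a$ and $t$ are small. It uses the trace inequality of Johnson, Loewy and London \cite{J,LL}, applied to a principal submatrix. The other two compress a doubly stochastic matrix of order $N$ to a stochastic matrix of order $n$ with stationary probabilities at least $1/(2N)$.

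\begin{lemma}\label{rigid}
There is $\varepsilon_0>0$, depending only on $n$, with the following property. Let $R$ be an irreducible generator of order $n$, with stationary vector $y$ and eigenvalues $\mu_0,\dots,\mu_{m-1},-\alpha$. If $0<\alpha\le\varepsilon_0$ and $|\mu_h-(\omega^h-1)|\le\varepsilon_0$ for all $h$, then
\[
\alpha\min_i y_i\le J:=\sum_h\mu_h^2-\frac1m\Bigl(\sum_h\mu_h\Bigr)^2 .
\]
\end{lemma}
\begin{proof}
Take any sequence of such generators with $\alpha\to0$ and $\mu_h\to\omega^h-1$. It suffices to prove the inequality along a subsequence.

The traces are bounded, hence so are the generators, and we may assume $R\to R_0$. Zero is a double eigenvalue of $R_0$, so $R_0$ has two closed classes. By Theorem \ref{classical}.1, the irreducible diagonal block with eigenvalue $\omega-1$ has order at least $m$. After renumbering, therefore, $R_0=R_1\oplus0$ with $R_1$ an irreducible generator of order $m$. Write
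\[
R=\begin{pmatrix}W&v\\u^\T&-b\end{pmatrix},\qquad y=\begin{pmatrix}p\\y_n\end{pmatrix}.
\]
Here $W\to R_1$, the vectors $u,v\ge0$ tend to zero, and $b=u^\T e$. We claim that
\begin{equation}\label{ab}
\alpha-b=(1+o(1))\,\alpha y_n .
\end{equation}

Let $q=p/(1-y_n)$. From $y^\T R=0$ we get $\|q^\T W\|_1=by_n/(1-y_n)=q^\T v\to0$. Hence $q$ tends to the positive stationary vector of $R_1$, and
\begin{equation}\label{v}
\|v\|_\infty=O\bigl(by_n/(1-y_n)\bigr).
\end{equation}
Let $(x,x_n)$ be a real right eigenvector for $-\alpha$, and put $z=x-x_ne\ne0$. Normalize it so that $\max_i z_i=\|z\|_\infty=1$, and let $\delta=1-\min_i z_i$. The eigenvector is orthogonal to $y$, so $x_n=-p^\T z$. The eigenvalue equation becomes
\begin{equation}\label{z}
Wz=-\alpha\bigl(z-(p^\T z)e\bigr),\qquad u^\T z=\alpha p^\T z .
\end{equation}
In particular $\|Wz\|_\infty\le\alpha(\delta+y_n)$. The generators $W+\diag(v)$ tend to $R_1$, whose kernel is spanned by $e$. Consequently
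\begin{equation}\label{delta}
\delta=O\bigl(\|(W+\diag(v))z\|_\infty\bigr)=O(\alpha\delta+\alpha y_n+\|v\|_\infty).
\end{equation}
Thus $\delta\to0$, and the second equation in \eqref{z} gives $b=\alpha(1-y_n)(1+O(\delta))$. Now \eqref{v} gives $\|v\|_\infty=O(\alpha y_n)$, and then \eqref{delta} gives $\delta=O(\alpha y_n)$. Substitution in the formula for $b$ proves \eqref{ab}.

The off-diagonal entries of $W$ are nonnegative, so $\tr W^2\ge\sum_iW_{ii}^2\ge(\tr W)^2/m$. With $s=\sum_h\mu_h\to-m$ we have
\[
\tr W=s-(\alpha-b),\qquad \tr W^2=\sum_h\mu_h^2+\alpha^2-b^2-2u^\T v .
\]
It follows that
\[
J\ge(\alpha-b)\Bigl(-\frac{2s}m-\alpha-b+\frac{\alpha-b}m\Bigr)=(2+o(1))\,\alpha y_n .\qedhere
\]
\end{proof}

The next lemma is an approximate form of the structure theorem for nonnegative idempotents \cite{Fl}. What matters is that it is uniform in $N$.

\begin{lemma}\label{blocks}
For every $\varepsilon\in(0,1)$ there is $\kappa>0$, depending only on $n$ and $\varepsilon$, with the following property. If $D$ is doubly stochastic of any order $N$, has rank $n$, and $\tr D\ge n-\kappa$, then there is an $N\times n$ matrix $\Phi\ge O$ with
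\[
\Phi^\T\Phi=I,\qquad D\ge(1-\varepsilon)\Phi\Phi^\T .
\]
\end{lemma}
\begin{proof}
Again it suffices to prove the conclusion along a subsequence of any sequence with $\kappa\to0$. Let the columns of $X$ be an orthonormal basis of the range of $D$, and let $Y=D^\T X$, so that $D=XY^\T$. Since $\|D\|_2\le1$,
\[
\|X-Y\|_F^2\le2n-2\tr D\le2\kappa=:\delta^4 .
\]
Denote the rows of $X,Y$ by $x_i^\T,y_i^\T$, and the Euclidean norm by $|\cdot|$. No $x_i$ is zero. Call $i$ \emph{good} if $|x_i-y_i|\le\delta|x_i|$. The sum of $|x_i|^2$ over the other indices is at most $\delta^2$, and for good $i,j$ we have
\begin{equation}\label{good}
|D_{ij}-x_i^\T x_j|\le\delta|x_i||x_j| .
\end{equation}

Place a mass $|x_i|^2$ at $x_i/|x_i|$ for every good $i$. A subsequence of these measures on the unit sphere of $\mathbb R^n$ converges weakly to a measure $\mu$ with $\int\xi\xi^\T d\mu(\xi)=I$. By \eqref{good}, $\xi^\T\eta\ge0$ on the support of $\mu$. Hence the orthogonal projection $\Pi$ of $L^2(\mu)$ onto the linear functions has a nonnegative kernel, namely $\xi^\T\eta$. For linear $f$ this gives $\Pi|f|\ge|f|$, and equality holds because $\Pi$ is a contraction. So $\Pi f^+=f^+$ on the support, where $f^+=\max(f,0)$.

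Given distinct points $\xi,\eta$ of the support, choose a linear $f$ with $f(\xi)>0>f(\eta)$. Then
\[
0=f^+(\eta)=\int(\eta^\T\zeta)f^+(\zeta)\,d\mu(\zeta),
\]
which forces $\eta^\T\xi=0$. Therefore $\mu$ consists of unit masses at the vectors of an orthonormal basis $\xi_1,\dots,\xi_n$.

Fix a small $r>0$, and let $C_k$ be the set of good $i$ with $x_i/|x_i|$ within distance $r$ of $\xi_k$. These sets are disjoint and $\sum_{i\in C_k}|x_i|^2\to1$. By \eqref{good}, $D_{ij}\ge(1-2r^2-\delta)|x_i||x_j|$ for $i,j\in C_k$. Take as the $k$-th column of $\Phi$ the unit vector supported on $C_k$ with entries proportional to $|x_i|$.
\end{proof}

We now aggregate each block into one state, as in the theory of nearly uncoupled Markov chains \cite{SA}. Plain aggregation perturbs the eigenvalues by an amount we cannot afford. We correct it to an exact similarity and recover nonnegativity by taking a bounded power.

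\begin{lemma}\label{compress}
There are an integer $L_0$ and a number $\kappa>0$, depending only on $n$, with the following property. Let $D$ be a primitive doubly stochastic matrix of order $N$ similar to $\Lambda\oplus O$, where $\Lambda$ is invertible of order $n$ and $\tr\Lambda\ge n-\kappa$. Then $\Lambda^{L_0}$ is similar to a primitive stochastic matrix whose stationary probabilities are all at least $1/(2N)$.
\end{lemma}
\begin{proof}
Put $q=2^{n+3}$ and $L_0=n(q+1)$. Take $\Phi$ from Lemma \ref{blocks}, with $\varepsilon$ small in terms of $n$ and $(1-\varepsilon)^{L_0}\ge1/2$. Define $M_j=\Phi^\T D^j\Phi\ge O$, and split $M_1=\Delta+F$ into its diagonal and off-diagonal parts.

We have $\|M_1\|_2\le1$ and $(1-\varepsilon)I\le\Delta\le I$, so the entries of $F$ are at most $\sqrt{2\varepsilon}$. We may thus assume that $H=F\Delta^{-1}$ has norm less than one. Then $M_1=(I+H)\Delta$ is invertible. There are $n\times n$ matrices $U,V$ with $M_j=U\Lambda^jV$ for all $j\ge1$, and they must be invertible. Hence
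\[
M_j=M_1\Gamma^{j-1},\qquad \Gamma=M_1^{-1}M_2=V^{-1}\Lambda V .
\]

Let $j>L_0$. For $2\le d\le q+1$, the Cayley--Hamilton theorem for $\Gamma^d$, whose eigenvalues have modulus at most one, gives $M_j\le\sum_{i=1}^n\binom niM_{j-id}$. Summing over $d$ and dividing by $2^n$, we obtain
\begin{equation}\label{CH}
8M_j\le\sum_{h=2}^{L_0}M_{j-h}.
\end{equation}

Let $\phi_k$ be the $k$-th column of $\Phi$ and $I_k$ the coordinate projection onto its support. Classifying walks by their first exit from this support gives
\[
D^j\ge\sum_{h=2}^{L_0}(DI_k)^{h-2}\,D\,(I-I_k)D\,D^{j-h}.
\]
Moreover $\phi_k^\T DI_k\ge(1-\varepsilon)\phi_k^\T$ and $(I-I_k)D\ge(1-\varepsilon)\sum_{l\ne k}\phi_l\phi_l^\T$. Multiply the last display by $\phi_k^\T$ on the left and by $\Phi$ on the right. Together with \eqref{CH}, this yields
\[
M_j\ge\tfrac12F\sum_{h=2}^{L_0}M_{j-h}\ge4FM_j\ge2HM_j .
\]
Therefore
\[
\Gamma^{j-1}=\Delta^{-1}(I-H^2)^{-1}(I-H)M_j\ge\tfrac12M_j\qquad(j>L_0).
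\]
In particular $\Gamma^{L_0}\ge O$. Since $D^j\to ee^\T/N$ and $e^\T\phi_k\ge1$, every entry of $\lim_j\Gamma^j$ is at least $1/(2N)$. So $\Gamma^{L_0}$ is primitive, and a diagonal similarity makes it stochastic. This similarity preserves the diagonal of the limit, which then is the stationary vector.
\end{proof}

\begin{theorem}\label{lower}
Let $n\ge4$. There is $c>0$, depending only on $n$, such that for every $g\in(0,1)$ some positive stochastic matrix $A$ of order $n$ and gap $g$ satisfies
\[
\nu_N(A)\ge\frac{c}{g\,N^{1/(n-3)}}\qquad\text{for all }N\ge n .
\]
\end{theorem}
\begin{proof}
Fix $a\le\varepsilon_0$ in Example \ref{family}. We show that, for some $c_0>0$, similarity of $\Lambda(t)\oplus O$ to a doubly stochastic matrix $D$ of order $N$ implies
\begin{equation}\label{key}
t\ge c_0N^{-1/(n-3)} .
\end{equation}
By reducing $c_0$ we may assume that $t$ is small in terms of $n$. The eigenvalue $1$ of $D$ is simple and strictly dominant, so $D$ is primitive. By Lemma \ref{compress}, with $t'=L_0t$, the matrix $\Lambda(t')$ is similar to a primitive stochastic $G$ with stationary probabilities at least $1/(2N)$.

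The generator $R=(G-I)/t'$ satisfies the hypotheses of Lemma \ref{rigid}, with $\alpha=(1-\exp(-at'))/t'\in[a/2,a]$. The $\mu_h$ are the eigenvalues of $(E(t')-I)/t'$, a matrix with constant diagonal. Hence
\[
J=t'^{-2}\sum_{i\ne j}E(t')_{ij}E(t')_{ji}.
\]
If $j$ is $d$ steps after $i$ on the cycle, then $E(t')_{ij}=O(t^d)$ and $E(t')_{ji}=O(t^{m-d})$. Thus $a/(4N)\le J=O(t^{m-2})=O(t^{n-3})$, which is \eqref{key}.

Now take $A=A(\tau)$, where $1-\exp(-a\tau)=g$. Lemma \ref{basic}(i) and \eqref{key} give $\nu_N(A)\tau\ge c_0N^{-1/(n-3)}$. If $g\le1/2$, then $\tau\le2g/a$ and the bound follows. If $g>1/2$, it holds for any $c\le1/2$.
\end{proof}

No power positive matrix behaves essentially worse.

\begin{theorem}\label{upper}
Let $n\ge4$. There is $c'>0$, depending only on $n$, such that every complex power positive matrix $A$ of order $n$ satisfies
\[
\nu_N(A)\le c'\Bigl(\nu(A)+\frac1{g(A)\,N^{1/(n-3)}}\Bigr)\qquad\text{for all }N\ge n .
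\]
\end{theorem}

\subsection{A proof of the upper bound}
By Lemma \ref{basic}(iii), the task is to round a stationary vector to multiples of $1/N$ without leaving the similarity class. We will deduce Theorem \ref{upper} from the following statement.

\begin{proposition}\label{round}
There are integers $K,L$, depending only on $n\ge4$, with the following property. If $P$ is primitive and stochastic of order $n$, $0<t\le g(P)$ and $Nt^{n-3}\ge K$, then $P^L$ is similar to an $N$-rational stochastic matrix.
\end{proposition}

The conclusion passes from $L$ to its multiples. If the proposition failed, we could choose a counterexample for $K=j$, $L=j!$, for each $j$. It is therefore enough to take any sequence of triples $(P,t,N)$ with $Nt^{n-3}\to\infty$, and to find one fixed exponent that works along a subsequence.

Until the end of that proof, all quantities vary along such a sequence. We write $f\lesssim h$ for $f=O(h)$, $f\ll h$ for $f=o(h)$, and $f\asymp h$ for $f\lesssim h\lesssim f$. We pass to subsequences freely. Thus all chosen indices and graphs are fixed, and in each comparison either $f\ll h$ or $f\gtrsim h$. Put $\theta=t^{n-3}$, so that
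\[
1/N\ll\theta\le t\le1 .
\]

The \emph{flow graph} of a primitive stochastic matrix $B$ with stationary vector $y$ has an arc $i\to j$, for $i\ne j$, when $y_iB_{ij}\gtrsim t$. The total flow $\sum y_iB_{ij}$ leaving any set equals the total flow entering it. Hence the connected components of this graph are strongly connected.

The first lemma rounds the stationary vector within one component. The second rounds it on a prescribed set of indices, given a large enough column.

\begin{lemma}\label{inside}
Let $B$ be primitive and stochastic of order $n$, with stationary vector $y$. Suppose that all $i$ with $Ny_i\notin\mathbb Z$ lie in one component of the flow graph of $Q=B^{n!}$. Then $R=Q^{n^2}$ is similar to an $N$-rational stochastic matrix.
\end{lemma}
\begin{proof}
A walk of length $(n^2+1)n!$ contains $n\cdot n!$ consecutive segments of length $n$, each containing a closed subwalk. Some length $k\le n$ occurs for at least $n!$ of these subwalks. Deleting $n!/k$ of them shortens the walk by $n!$ and does not decrease its weight relative to $B$. The number of walks is bounded, so $QR\lesssim R$ entrywise.

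If the component is a single index, all $Ny_i$ are already integers. Otherwise $y_i\gtrsim t\gg1/N$ on it. Choose $d$ supported there, with $d^\T e=0$ and $\|d\|_\infty\lesssim1/N$, such that $N(y+d)$ has positive integer entries. By strong connectivity, $d=\sum f_{ij}(e_j-e_i)$, where the sum is over the arcs of the component and $0\le f_{ij}\ll t$. Put
\[
X=\sum\frac{f_{ij}}{y_i}\,e_i(e_j-e_i)^\T,\qquad U=I+X .
\]
Since $f_{ij}/y_i\ll Q_{ij}$, the matrix $U$ is stochastic and $|X|R\le o(1)(I+Q)R\le o(1)R$, with absolute values taken entrywise. The Neumann series gives $U^{-1}R\ge O$. So $U^{-1}RU$ is stochastic, with stationary vector $U^\T y=y+d$.
\end{proof}

\begin{lemma}\label{outside}
Let $B$ be primitive and stochastic of order $n$, with stationary vector $y$. Let $T$ be a set of indices with $\sum_{i\notin T}y_i\gtrsim1$, and let $s>0$ satisfy $1-B_{ll}\lesssim s$ for $l\in T$. If all entries in some column of $B$ are $\gtrsim s\theta$, then $B$ is similar to a stochastic $B'\ge B/2$ whose stationary vector satisfies $y'\ge y/4$ and $Ny'_l\in\mathbb Z$ for $l\in T$.
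\end{lemma}
\begin{proof}
Let $k$ be that column and $\beta$ half of its least entry. Put $B_0=B-\beta ee_k^\T\ge B/2$. Then $y^\T=\beta e_k^\T(I-B_0)^{-1}$, so
\[
p^\T=\beta\bigl(\tfrac12e_k+\tfrac1{2n}e\bigr)^\T(I-B_0)^{-1}
\]
defines a probability vector $p\ge y/2$. Set $y'_l=\lceil Np_l\rceil/N$ on $T$ and $y'_i=(1-\eta)p_i$ elsewhere, with $\eta$ chosen to make the sum one. Then $0\le\eta\lesssim1/N$, and $y'-(1-\eta)p$ is nonnegative, supported on $T$, and of sum $\eta$. Every entry of $y'^\T(I-B_0)$ is therefore at least $(1-\eta)\beta/(2n)-O(s/N)>0$. The matrix $B'=B_0+e\,y'^\T(I-B_0)$ is stochastic with stationary vector $y'$, and it is similar to $B$ by Lemma \ref{basic}(ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{round}]
The map sending $i$ to the position of a largest entry in row $i$ has an idempotent $n!$-th iterate. Replacing $P$ by $P^{n!}$, we may thus assume that each $i$ has an index $i^*$ with
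\begin{equation}\label{loop}
P_{ii^*}\gtrsim1,\qquad P_{i^*i^*}\gtrsim1 .
\end{equation}
As $P$ is now the square of a real matrix, its simple real eigenvalues are nonnegative.

Let $y$ be the stationary vector and choose $r$ with $y_r\ge1/n$. For $S\not\ni r$, the row sums of $(I-P_{SS})^{-1}$ are the mean exit times from $S$. They do not exceed the mean first passage times to $r$, so Theorem \ref{classical}.2 gives
\begin{equation}\label{exit}
\|(I-P_{SS})^{-1}\|_\infty\le n^2/t\qquad(r\notin S).
\end{equation}

Let $C$ be the component of $r$ in the flow graph of $P$, let $T$ be its complement, and put $\ell=|T|$. For fixed $k\ge2$ and an arc $i\to j$ of this graph, \eqref{loop} gives $y_i(P^k)_{ij^*}\gtrsim t$ and $y_j(P^k)_{jj^*}\gtrsim y_j\gtrsim t$. Hence $C$ lies in one component of the flow graph of every fixed power of $P$. In particular, Lemma \ref{inside} settles the case $\ell=0$.

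For $\ell\ge1$ put $s=\max_{l\in T}(1-P_{ll})$. Call an index $k$ a \emph{root} if every other index is joined to $k$ by a path of weight $\gtrsim s\theta$. \emph{If there is a root, the proof is complete.} Indeed, by \eqref{loop}, column $k^*$ of $P^n$ is then $\gtrsim s\theta$, and Lemma \ref{outside} applies to $B=P^n$. Because $B'\ge P^n/2$ and $y'\ge y/4$, the set $C$ lies in one component of the flow graph of $B'^{\,n!}$. So Lemma \ref{inside} applies to $B'$.

\smallskip
\emph{Case 1: $\ell=n-1$.} Here $1-P_{rr}\ll t$. Define $h=e+t(I-P_{TT})^{-1}e$ on $T$. By \eqref{exit}, $1\le h_l\lesssim1$, and $P_{TT}h\le h-te$. The matrix
\[
U=I+\sum_{l\in T}(h_l-1)e_l(e_l-e_r)^\T
\]
fixes $e$, and both $U$ and $U^{-1}$ are bounded. Let $P_0$ be $P$ with row $r$ replaced by $e_r^\T$. Row $r$ of $U^{-1}P_0U$ is $e_r^\T$. Its block on $T\times T$ is $\diag(h)^{-1}P_{TT}\diag(h)\ge O$, with row sums at most $1-t/h_l$. So $U^{-1}P_0U$ is stochastic and its column $r$ is $\gtrsim t$.

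Since $P-P_0=o(t)$, we get $\beta(U^{-1}PU)\gtrsim t$. By Lemma \ref{basic}(ii), $P$ is similar to a stochastic matrix with all entries $\gtrsim t\ge\theta$. Apply Lemma \ref{outside} to it with $s=1$, rounding every stationary probability except a largest one. The result is $N$-rational.

\smallskip
\emph{Case 2: $2\le\ell\le n-2$.} We find a root. Cramer's rule and \eqref{exit} give
\begin{equation}\label{det}
\det(I-P_{SS})\gtrsim t\det(I-P_{S\setminus l,\,S\setminus l})\qquad(l\in S\subseteq T).
\end{equation}
Fix a $T$-forest of largest weight $W$. By Theorem \ref{classical}.3, $W\asymp\det(I-P_{TT})$. Iterating \eqref{det} down to an index attaining $s$ gives $W\gtrsim st^{\ell-1}\ge s\theta$. Removing the arc that leaves $l$ produces a $(T\setminus l)$-forest, so \eqref{det} also shows that each arc of our forest has weight $\gtrsim t$.

Any two indices of $C$ are joined by at most $n-\ell-1\le n-3$ arcs of weight $\gtrsim t$. An index of $T$ whose forest path to $C$ has at most $\ell-2$ arcs likewise reaches every index of $C$ in at most $n-3$ such arcs. Call the remaining forest paths \emph{long}. A long path has either $\ell-1$ arcs and weight $\gtrsim\theta$, or $\ell$ arcs and weight $W$. So there is a root unless two long paths have different endpoints.

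In that event the two paths are disjoint, whence $2(\ell-1)\le\ell$. Thus $\ell=2$ and both forest arcs go directly to $C$. Either arc can be redirected to any other index without creating a cycle, so each is a largest off-diagonal entry of its row. One of them therefore has weight $\gtrsim s$, and the endpoint of the other is a root.

\smallskip
\emph{Case 3: $T=\{j\}$.} Choose $k\in C$ with $P_{jk}\gtrsim s$. The arcs between distinct indices of $C$ having weight $\gtrsim t$ form a strongly connected graph on $n-1$ vertices. A vertex with two incoming arcs is reached from all of $C$ in at most $n-3$ steps, and so it is a root. We may therefore assume that this graph is a cycle $i\to i^+$, which then equals the flow graph on $C$. As $y_iP_{ij}\ll t\lesssim y_iP_{ii^+}$, we have $1-P_{ii}\asymp P_{ii^+}$ for $i\in C$.

Suppose $P_{ii^+}\gtrsim s$ for some $i\in C$. If $i\ne k$ then $k$ is a root, and if $i=k$ then $k^+$ is a root. In both cases the only path in the cycle that needs $n-2$ arcs contains $i\to i^+$, and the path from $j$ has weight $\gtrsim st$.

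There remains the case where $1-P_{ii}\ll s$ for all $i\in C$. Then $(I-P)/s$ tends to a matrix whose only nonzero row is row $j$, with diagonal entry one. Hence $P$ has a simple real eigenvalue $\lambda\ge0$ with $1-\lambda\asymp s$, and a corresponding left eigenvector $e_j-w$. Here $w$ is bounded, is supported on $C$, and satisfies $w^\T e=1$.

We construct a stochastic $B$, similar to $P$ or to $P^n$, whose stationary vector $y'$ satisfies
\begin{equation}\label{goal}
Ny'_j\in\{1,2,\dots\},\qquad y'_i\gtrsim y_i,\quad B_{ii}\gtrsim1,\quad B_{ii^+}\gtrsim P_{ii^+}\quad(i\in C).
\end{equation}
The flow graph of $B^{n!}$ then contains the cycle, and Lemma \ref{inside} finishes the proof.

\emph{Suppose first that $w\ge0$.} On the invariant subspace $\{x:x_j=w^\T x\}$ the matrix $P$ acts as the stochastic matrix $G=P_{CC}+P_{Cj}w^\T$, with stationary vector $p=y_C+y_jw$. Since $\lambda$ is simple, $P$ is similar to $G\oplus\lambda$. We reinsert $\lambda$ by splitting the state $r$, in the manner of \cite{Sm}. Put $\varepsilon=(1-\lambda)/(Np_r)\ll s$ and
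\[
B=\begin{pmatrix}G-\varepsilon e_re_r^\T&\varepsilon e_r\\ e_r^\T G-(\lambda+\varepsilon)e_r^\T&\lambda+\varepsilon\end{pmatrix}.
\]
This matrix is stochastic because $1-G_{rr}\ll s$. It has the left eigenvector $e_j-e_r$ for $\lambda$ and acts as $G$ on $\{x:x_j=x_r\}$, so it too is similar to $G\oplus\lambda$. Its stationary vector is $p+(e_j-e_r)/N$, and \eqref{goal} holds.

\emph{Suppose now that $w_l<0$ for some $l\in C$.} Let $l^-$ precede $l$ on the cycle, and put $i=l^+\ne l^-$. Since $P_{ll}>\lambda$, the eigenvalue equation gives
\[
P_{jl}=w_l(P_{ll}-\lambda)+\sum_{h\in C\setminus l}w_hP_{hl}\lesssim P_{l^-l}.
\]
Thus every arc entering $l$ from another index has weight $\lesssim P_{l^-l}$, and $Q=P^n$ satisfies $Q_{jl}\lesssim P_{l^-l}$. Following the cycle from $i$, and using loops to complete $n$ steps, we also get $y_iQ_{ih}\gtrsim\theta$ for $h\in C\setminus l$ and $y_iQ_{il}\gtrsim\theta P_{l^-l}$. Hence
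\begin{equation}\label{rows}
y_iQ_{ih}\gtrsim\theta Q_{jh}\qquad(h\in C).
\end{equation}

Define $\eta\ge0$ by $y_j+\eta y_i=\lceil Ny_j\rceil/N$. Then $\eta y_i\ll\theta$ and $\eta\to0$. Let $U=I+\eta e_i(e_j-e_i)^\T$ and $B=U^{-1}QU$. The rows of $B$ other than row $i$ are those of $QU\ge(1-\eta)Q$, while row $i$ is $(e_i-\eta e_j)^\T QU/(1-\eta)$. By \eqref{rows}, $B_{ih}\ge Q_{ih}/2$ for $h\in C$. Finally,
\begin{align*}
(1-\eta)B_{ij}&=Q_{ij}+\eta(Q_{ii}-Q_{jj}-\eta Q_{ji})\\
&\ge\eta\bigl((1-\eta)(1-Q_{jj})-(1-Q_{ii})\bigr)\ge0,
\end{align*}
because $1-Q_{jj}\ge Q_{jk}\gtrsim s$ and $1-Q_{ii}\ll s$. So $B$ is stochastic, its stationary vector is $y+\eta y_i(e_j-e_i)$, and \eqref{goal} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $K,L$ be as in Proposition \ref{round}, and put $t=\min\{1/2,(K/N)^{1/(n-3)}\}$. Let $k$ be the least multiple of $\nu(A)$ with $k\ge2t/g(A)$. The matrix $(\lambda_1^{-1}A)^k$ is nonnegative and primitive, so it is similar to a primitive stochastic $P$, and $g(P)\ge1-\exp(-2t)\ge t$. If $N\ge2^{n-3}K$, Proposition \ref{round} and Lemma \ref{basic} give $\nu_N(A)\le Lk$.

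Otherwise $t=1/2$ and $N$ is bounded in terms of $n$. Let $y$ be the stationary vector of $P$. The matrix $P-ey^\T$ has $\infty$-norm at most $2$ and spectral radius at most $1/2$. By the Schur form, there is $L'$ depending only on $n$ such that all entries of $P^{L'}-ey^\T=(P-ey^\T)^{L'}$ have modulus at most $1/(2N)$. Take any probability vector $y'$ with all $Ny'_i$ positive integers. Then
\[
P^{L'}+ey'^\T(I-P^{L'})=ey'^\T+(I-ey'^\T)(P^{L'}-ey^\T)
\]
is stochastic, $N$-rational and similar to $P^{L'}$. So $\nu_N(A)\le L'k$. In both cases $k\le\nu(A)+2t/g(A)$ gives the bound.
\end{proof}

\section{Consequences}\label{cons}

\subsection{On the cost of the doubly stochastic normalization}
Since $\nu_N(A)\ge1$, Theorems \ref{lower} and \ref{upper} together give the following.

\begin{corollary}
Let $N\ge n\ge4$ and $0<g<1$. The maximum of $\nu_N(A)$ over the positive stochastic matrices of order $n$ and gap $g$ equals $1+g^{-1}N^{-1/(n-3)}$, up to positive factors depending only on $n$.
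\end{corollary}

The case $N=n$ is the setting of \cite[Thm.~3.8(iii)]{TCD}. For $n\le3$ the statement below is essentially contained in \cite{PM,J}.

\begin{corollary}\label{small}
The supremum of $\nu_n(A)/\nu(A)$ over the power positive matrices of order $n$ is $1$ for $n=2$, is $2$ for $n=3$, and is infinite for $n\ge4$.
\end{corollary}
\begin{proof}
For $n\ge4$ let $g\to0$ in Theorem \ref{lower}. For $n\le3$ let $P$ be a primitive stochastic matrix similar to $(\lambda_1^{-1}A)^{\nu(A)}$. If $n=2$, then $P$ is similar to the doubly stochastic matrix with the same trace, and the ratio is one when $A$ is positive.

Let $n=3$. Nonreal eigenvalues of $P$ lie in the triangle spanned by the cube roots of unity \cite{DD}, and in that case $P$ is similar to a doubly stochastic circulant. Otherwise $P^2$ has eigenvalues $1>\lambda\ge\mu\ge0$. With $u=(1,1,-2)^\T/\sqrt6$ and $v=(1,-1,0)^\T/\sqrt2$, the matrix $ee^\T/3+\lambda uu^\T+\mu vv^\T$ is positive and doubly stochastic. Adding a small multiple of $uv^\T$ produces a Jordan block if one is needed. Hence $\nu_3(A)\le2\nu(A)$, with equality for the positive matrices of \cite{J}, \cite[Sec.~3]{Chu}.
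\end{proof}

\subsection{The case of nonzero spectra}
The results can also be read as bounds on the order for a given power. The order remains unbounded even if only the nonzero eigenvalues have to be preserved.

\begin{corollary}
Let $n\ge4$ and $0<g\le1/2$, let $A$ be the matrix constructed in Theorem \ref{lower}, and let $1\le k\le1/g$. Up to positive factors depending only on $n$:
\begin{enumerate}
\item[(i)] the least order of a doubly stochastic matrix similar to some $A^k\oplus O$ is $(kg)^{-(n-3)}$;
\item[(ii)] every doubly stochastic matrix with the same nonzero eigenvalues as $A^k$, counted with multiplicity, has order at least $(kg)^{-(n-3)/(n-2)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Recall that $A=A(\tau)$ with $g/a\le\tau\le2g/a$. The lower bound in (i) is \eqref{key}. For the upper bound, apply Proposition \ref{round} and Lemma \ref{basic}(iii) to $A(k\tau/L)$, whose gap is comparable to $kg$.

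In (ii) we may assume $k\tau\le1$, so that $\Lambda(k\tau)$ has distinct eigenvalues. If $D$ is such a matrix of order $N$, then $D^N$ is similar to $\Lambda(Nk\tau)\oplus O$. Now \eqref{key} gives $Nk\tau\ge c_0N^{-1/(n-3)}$.
\end{proof}

Thus, for $n\ge4$, the order in \cite[Thm.~4.2]{Chu} has no bound in terms of $n$, even if the matrix may first be raised to a bounded power. We do not know whether the exponent in (ii) is optimal.

\subsection{Spectra having only reducible realizations}
Johnson, Mariju\'an and Pisonero \cite[Sec.~1]{JMP} conjectured that the spectrum of a nonnegative matrix with a simple, strictly dominant Perron root is also the spectrum of an irreducible nonnegative matrix. In \cite[Sec.~10]{JMP} they singled out a family of order four which they nevertheless expected to have no irreducible realization. Lemma \ref{rigid} confirms that expectation for part of their family, and gives counterexamples in every order $n\ge4$.

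\begin{corollary}
Let $n\ge4$, let $Z$ be the cyclic shift of order $n-1$, and let $0<\alpha\le\min\{\varepsilon_0,1\}$. The nonnegative matrix $\frac12(I+Z)\oplus(1-\frac\alpha2)$ has a simple, strictly dominant Perron root, but no irreducible nonnegative matrix of order $n$ has the same spectrum.
\end{corollary}
\begin{proof}
The first assertion is clear. An irreducible realization would be diagonally similar to a stochastic matrix $G$. For $R=2(G-I)$ we have $\mu_h=\omega^h-1$, hence $J=0$. This contradicts Lemma \ref{rigid}, because the stationary vector of $G$ is positive.
\end{proof}

\end{document}
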